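# AoI-Delay Tradeoff in Mobile Edge Caching: A Short Proof by Greedy Comparison

Claude

*Autonomous unpublished manuscript*

**Abstract.** In mobile edge caching (MEC), a slot spent refreshing the cache cannot be spent answering a request, so age of information (AoI) must be traded against service delay. Li, Huang, Qin, and Yang bounded both quantities for their mixed-order drift-plus-penalty algorithm with parameter $V$: the AoI by a constant plus $O(1/V)$, and the delay by $O(V)$. This paper gives a short, self-contained proof of their theorem with the same constants. The setting is theirs: arrivals are i.i.d. with finite second moments, their means satisfy a slot budget (with positive slack for the delay bound), and the upload weight has their prescribed value. The proof compares the algorithm with one greedy decision per frame and then applies a single-queue inequality valid for every policy. It needs no auxiliary stochastic policy, gives the bounds in expectation at every finite horizon from the empty initial state, and closes a gap in the original argument.

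## I. Introduction

A base station (BS) that caches time-sensitive messages has two jobs. It must fetch new versions from their sources, and it must deliver stored versions to users. The first job keeps the age of information (AoI) low and the second keeps the service delay low, but both draw on the same slots.

Li, Huang, Qin, and Yang [1] proposed dividing the slots by solving one knapsack problem per frame. Their main theorem [1, Theorem 4.1] bounds the resulting AoI and delay in terms of a tuning parameter $V$. This paper simplifies its proof.

### A. Related Works

In [2], the authors studied freshness against response time for one server shared by updates and queries. In [3], the authors analyzed an edge cache that refreshes a message once its age passes a threshold. In [1], the authors treated many messages and many slots per frame. Their proof constructs a stochastic policy slot by slot, bounds a mixed-order Lyapunov drift for a general policy, compares the algorithm with the stochastic policy, and passes to the infinite horizon. We know of no other proof of their theorem.

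The tools used here have earlier sources. Squaring a queue recursion is classical. It underlies max-weight scheduling [4] and the drift-plus-penalty method [5], and it is used in [1]. In [6], the author replaced the stochastic benchmark by a lookahead benchmark on each sample path. Refreshing the oldest message is the greedy policy of [7], and a linear function of the ages is telescoped in [8] and [1]. Schedules truncated at the backlog appear in [9], where stability is proved through fluid limits. Our rounding step is the equal-size case of the greedy rule for the fractional knapsack problem [10].

### B. Main Contributions

The model, the algorithm, and the form of the bounds are due to [1]. The contributions of this paper are the following.

- We derive both bounds from two elementary inequalities, one about a single frame and one about a single queue. The first is deterministic, and the second does not involve the algorithm. The stochastic policy, the two intermediate drift propositions, and the limiting argument of [1] are not needed. The hypotheses and constants are unchanged.
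- Our comparison decision is always feasible. The one in [1] can serve requests that are not present, which invalidates a step of that proof (Remark 4.1). The single-queue inequality shows that respecting the backlog costs nothing in the final constant.

Section II fixes the model. Section III defines the admissible arrival rates and records a by-product on the achievable region. Section IV states the algorithm and the main theorem, and Section V concludes. The whole proof of the main theorem is in Appendix A.

## II. System Model and Problem Formulation

This section recalls the model of [1] in lighter notation.

### A. System Model

The BS caches $M$ messages, and each frame $t=1,2,\ldots$ has $N$ slots. A request for message $m$ whose delivery takes $k\in\{1,\ldots,\bar K\}$ slots waits in queue $i=(m,k)$. We call $k$ the size of the request. In any expression indexed by $i$, the letters $m$ and $k$ denote the components of $i$.

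*1) Transmission model:* At the start of frame $t$, queue $i$ holds $q_i(t)$ requests and cached message $m$ has age $x_m(t)$. Uploading a new version of message $m$ takes $\kappa_m(t)$ slots, where $1\le\kappa_m(t)\le\hat K$. The BS chooses the number $a_i(t)\in\mathbb Z_{\ge0}$ of requests to serve from each queue and the upload indicators $u_m(t)\in\{0,1\}$, which are written $a_{m,\bar K+1}(t)$ in [1]. A decision is feasible if

$$a_i(t)\le q_i(t)\ \text{ for all } i,\qquad \sum_m\kappa_m(t)u_m(t)+\sum_i k\,a_i(t)\le N. \tag{1}$$

*2) Information update model:* Starting from $x_m(1)=q_i(1)=0$, the state evolves by

$$x_m(t+1)=x_m(t)+1-u_m(t)x_m(t), \tag{2}$$

$$q_i(t+1)=q_i(t)-a_i(t)+c_i(t). \tag{3}$$

The arrival counts $c_i(t)\in\mathbb Z_{\ge0}$ are i.i.d. over frames and independent of the history up to and including the decision in frame $t$. We write

$$\lambda_i\triangleq\mathbb E[c_i(t)],\qquad s_i\triangleq\mathbb E[c_i(t)^2]<\infty,\qquad \Lambda\triangleq\sum_i\lambda_i.$$

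### B. Problem Formulation

For a horizon $T\ge1$ and a process $z(t)$, let

$$\langle z\rangle\triangleq\frac1T\sum_{t=1}^T\mathbb E[z(t)].$$

For $\Lambda>0$, the **average AoI** and the **average service delay** of [1] over this horizon are

$$\mathsf A_T\triangleq\frac1\Lambda\sum_i\langle a_i(x_m+1)\rangle,\qquad \mathsf D_T\triangleq1+\frac1\Lambda\sum_i\lambda_i\langle q_i\rangle. \tag{4}$$

The quantities bounded in [1, Appendix D] are their limits as $T\to\infty$. Remark 4.2 covers the corresponding sample-path limits.

## III. Achievable Region Analyses

The main theorem concerns mean arrival matrices $\boldsymbol\lambda=(\lambda_{m,k})$ in the set

$$\bar\mu(N)\triangleq\Big\{\boldsymbol\lambda\succeq0\ \Big|\ \hat K+\sum_{k=1}^{\bar K}k\Big\lceil\sum_m\lambda_{m,k}\Big\rceil\le N\Big\}. \tag{5}$$

The *slack* $\epsilon^*$ of $\boldsymbol\lambda\in\bar\mu(N)$, written $\epsilon(\boldsymbol\lambda)$ in [1], is the largest $\epsilon\ge0$ that can be added to every entry without leaving $\bar\mu(N)$. The maximum exists because the ceiling function is nondecreasing and left-continuous. The rest of this section is a by-product and is not used in proving the main theorem.

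*Definition 3.1:* Attach to each $\boldsymbol\lambda$ an arrival law with that mean and finite second moments. The achievable region $\mu(N)$ consists of those $\boldsymbol\lambda$ for which some feasible policy keeps $\sum_i\langle a_i(x_m+1)+\lambda_iq_i\rangle$ bounded in $T$.

**Theorem 3.1:** *Every $\boldsymbol\lambda\in\bar\mu(N)$ with $\epsilon^*>0$ lies in $\mu(N)$. For fixed $M$, $\bar K$, and $\hat K$, the ratio $\mathrm{Vol}(\bar\mu(N))/\mathrm{Vol}(\mu(N))$ tends to $1$ as $N\to\infty$.*

*Proof:* See Appendix B. ∎

*Remark 3.1:* In [1, Theorem 3.1], the inclusion is asserted without the condition $\epsilon^*>0$, and in that form it is false. Take $M=\hat K=1$, $\bar K=2$, and $N=3$, with Poisson arrivals of means $\lambda_{1,1}=0$ and $\lambda_{1,2}=1$. Then $\boldsymbol\lambda\in\bar\mu(3)$, but at most one request can leave per frame. Under every policy, $\mathbb E[q_{1,2}(t+1)]\ge\mathbb E[(P_t-t)^+]$, where $P_t$ is Poisson with mean $t$. This tends to infinity by the central limit theorem.

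## IV. Mixed-Order Drift-Plus-Penalty Algorithm

This section states the algorithm of [1] and then its performance guarantee.

### A. Algorithm

Fix $V\ge0$ and $V_0>0$. Give each request waiting in queue $i$ the weight

$$w_i(t)\triangleq\lambda_iq_i(t)-V(x_m(t)+1).$$

**Algorithm 1** [1]: In each frame, choose a decision that maximizes the score

$$\sum_iw_i(t)a_i(t)+VV_0\sum_mx_m(t)u_m(t) \tag{6}$$

subject to (1), breaking ties arbitrarily.

### B. Performance Analysis

We use the constants of [1, Appendix D and Proposition 4.1]:

$$V_0\triangleq M\bar K\max_i(\lambda_i+\epsilon^*),\qquad C\triangleq\frac12\sum_i\lambda_is_i+\frac12\max_i\lambda_i\Big\lceil\frac Nk\Big\rceil^2. \tag{7}$$

**Theorem 4.1:** *In the model of Section II, let $\boldsymbol\lambda\in\bar\mu(N)$ with $\Lambda>0$, and run Algorithm 1 with $V_0$ as in (7). Let $T\ge1$. If $V>0$, then*

$$\mathsf A_T\le\frac1\Lambda\Big(M^2\bar K\max_i(\lambda_i+\epsilon^*)+\Lambda+\frac CV\Big). \tag{8}$$

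*If $\epsilon^*>0$, then*

$$\mathsf D_T\le\frac1{\epsilon^*\Lambda}\bigg(\Big(M^2\bar K\max_i(\lambda_i+\epsilon^*)+\sum_i(\lambda_i+\epsilon^*)\Big)V+C\bigg)+1. \tag{9}$$

*Sketch of proof:* The algorithm scores at least as much as the decision that uploads the oldest message and serves the heaviest requests of each size. Averaging this comparison and telescoping (2), (3), and the square of (3) gives both bounds. The complete proof is in Appendix A. ∎

The right-hand sides are exactly those of [1, Theorem 4.1] and do not depend on $T$, so that theorem follows. The conditions $V>0$, $\epsilon^*>0$, $\Lambda>0$, and $s_i<\infty$ exclude only cases in which the corresponding bound is infinite or undefined.

*Remark 4.1 (the gap in the earlier proof):* In [1, Appendix C], the optimal score is bounded below by the mean score of a policy that serves $\lambda_i+\epsilon$ requests from queue $i$ on average, in every state. That policy violates (1) when queues are short, and the lower bound can fail. For example, let $M=\bar K=\hat K=V=\lambda_{1,1}=1$ and $N=5$, so that $\epsilon^*=3$ and $V_0=4$. In the state $x=1$, $q=3$, each request has weight $1$. The optimal score is $3+4=7$, while the comparison with $\epsilon=\epsilon^*$ claims at least $4+4=8$.

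*Remark 4.2 (sample paths):* The averages in [1, Section II] are first defined as sample-path limits. These too satisfy (8) and (9) almost surely whenever they exist. To see this, let $Y$ be the lower limit of either average in (4) with the expectations removed, and let $B$ be the corresponding bound. Repeat Appendix A from a frame $t_0$, conditionally on the history $\mathcal F_{t_0}$ at the start of that frame. The three telescoping sums acquire the terms $x_m(t_0)/T$, $q_i(t_0)/T$, and $q_i(t_0)^2/T$, which vanish as $T\to\infty$. Since $Y$ is unaffected by dropping finitely many frames, Fatou's lemma gives $\mathbb E[Y\mid\mathcal F_{t_0}]\le B$. Lévy's upward theorem [11, Chapter 14] states that $\mathbb E[Y\mid\mathcal F_{t_0}]\to Y$ almost surely when $Y$ is integrable and determined by the whole history. Hence $Y\le B$ almost surely.

## V. Conclusions

The AoI and delay bounds of [1] follow, under the same hypotheses and with the same constants, from one greedy comparison and one single-queue inequality. The comparison respects the backlog constraint, and the bounds hold in expectation at every horizon.

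## Appendix A: Proof of Theorem 4.1

Fix $T\ge1$ and $\epsilon\in[0,\epsilon^*]$, and put

$$r_i\triangleq\lambda_i+\epsilon,\qquad R\triangleq\sum_ir_i,\qquad d_k\triangleq\Big\lceil\sum_mr_{m,k}\Big\rceil,\qquad b_i(t)\triangleq\min\{q_i(t),r_i\}.$$

The definitions of $V_0$ and $\epsilon^*$ give

$$R\le V_0,\qquad \sum_ikr_i\le\hat K+\sum_kkd_k\le N. \tag{10}$$

All expectations below are finite, since $x_m(t)\le t$ and $q_i(t)\le\sum_{\tau<t}c_i(\tau)$.

### A. One Frame

Fix a frame and omit $t$. Consider the following greedy decision. Upload one message of largest age $x_{\max}$. For each $k$, serve the waiting requests of size $k$ and positive weight, heaviest first, until $d_k$ have been served or none remain. This decision is feasible by (10).

Since $d_k$ is an integer, the greedy choice has the largest weight among all selections of at most $d_k$ waiting requests of size $k$, even if fractions of requests are allowed. Taking the amount $b_{m,k}$ from each queue $(m,k)$ is such a fractional selection. The algorithm scores at least as much as the greedy decision, so

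$$\sum_iw_ia_i+VV_0\sum_mx_mu_m\ \ge\ \sum_iw_ib_i+VV_0x_{\max}\ \ge\ \sum_i\lambda_iq_ib_i-VR.$$

The last step uses $\sum_ib_i(x_m+1)\le R(x_{\max}+1)\le V_0x_{\max}+R$. Expanding $w_i$ on the left gives

$$V\sum_ia_i(x_m+1)\le VV_0\sum_mx_mu_m+VR+\sum_i\lambda_iq_i(a_i-b_i). \tag{11}$$

### B. One Queue

We show that, under every feasible policy,

$$2\langle q_i(a_i-b_i+\epsilon)\rangle\le s_i+\frac Nk\,r_i. \tag{12}$$

Omit $i$ and put $n=N/k$. Then $a\le n$ by (1), and $\lambda+\epsilon=r\le n$ by (10). Telescoping (3) gives $\langle a\rangle\le\lambda$. Telescoping its square, with $c(t)$ independent of $q(t)-a(t)$, gives

$$0\le\frac{\mathbb E[q(T+1)^2]}T=\big\langle(q-a)^2+2\lambda(q-a)+s-q^2\big\rangle.$$

Rearranging, and using $a-2\lambda\le n-\lambda$ and $n-\lambda\ge0$, we obtain

$$2\langle q(a-\lambda)\rangle\le s+\langle a(a-2\lambda)\rangle\le s+n\lambda-\lambda^2. \tag{13}$$

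Also, $q(r-b)$ equals either $0$ or $q(r-q)$, so

$$2q(r-b)\le\frac{r^2}2\le\lambda^2+\epsilon^2\le\lambda^2+n\epsilon. \tag{14}$$

Adding the average of (14) to (13) gives (12).

### C. Summation

Telescoping (2) gives $\langle x_mu_m\rangle\le1$. Average (11), add $\epsilon\sum_i\lambda_i\langle q_i\rangle$ to both sides, and apply (12):

$$V\Lambda\mathsf A_T+\epsilon\Lambda(\mathsf D_T-1)\le V(MV_0+R)+\frac12\sum_i\lambda_is_i+\frac12\sum_i\lambda_i\Big(\frac Nk\Big)^2\frac{kr_i}N.$$

The numbers $kr_i/N$ sum to at most $1$ by (10). Therefore

$$V\Lambda\mathsf A_T+\epsilon\Lambda(\mathsf D_T-1)\le V(MV_0+R)+C.$$

Taking $\epsilon=0$ gives (8). Taking $\epsilon=\epsilon^*$ and dropping the nonnegative term $V\Lambda\mathsf A_T$ gives (9). ∎

## Appendix B: Proof of Theorem 3.1

The first claim is trivial for $\boldsymbol\lambda=0$ and otherwise follows from Theorem 4.1 with $V=1$.

For the second claim, we use the two simplices of [1, Appendix A]. Let

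$$\hat\mu(N)\triangleq\Big\{\boldsymbol\lambda\succeq0\ \Big|\ \sum_ik\lambda_i\le N\Big\},\qquad \hat N\triangleq N-\hat K-\frac{\bar K(\bar K+1)}2.$$

By (5), $\bar\mu(N)\subseteq\hat\mu(N)$. Under every policy, $\sum_ik\,\mathbb E[q_i(t+1)]\ge t(\sum_ik\lambda_i-N)$, and queues with $\lambda_i=0$ stay empty. Hence $\mu(N)\subseteq\hat\mu(N)$ as well.

For all sufficiently small $\epsilon>0$, we have $\lceil\sum_m(\lambda_{m,k}+\epsilon)\rceil\le\sum_m\lambda_{m,k}+1$ for every $k$. Thus each point of $\hat\mu(\hat N)$ lies in $\bar\mu(N)$ with positive slack, and therefore in $\mu(N)$. Both regions lie between $\hat\mu(\hat N)$ and $\hat\mu(N)$, whose volume ratio is $(\hat N/N)^{M\bar K}\to1$. ∎
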